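# Expanders with the spectral statistics of dendrimers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct expander graphs of bounded degree whose adjacency spectra coincide, up to a scaling factor and a bounded number of extra eigenvalues, with the spectra of dendrimers. In the simplest case the limiting spectral density is exactly that of the full binary tree, dilated by $\sqrt2$. Thus the hierarchy of peaks and the Lifshitz tail, which are known from trees and disordered chains, also occur in networks without any bottleneck. The construction gives simple cubic graphs on $n=6\cdot2^k$ vertices with second eigenvalue below $2.962$ and at most $(\log_2n)^2$ distinct eigenvalues. It also gives $d$-regular expanders with $O(\log^2n)$ distinct eigenvalues for every $d\ge3$. Every connected graph of bounded degree has at least order $\log n$ distinct eigenvalues.

## I. Introduction

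The resonances of a macromolecule are often modelled by the eigenvalues of the adjacency matrix of its graph. It is natural to ask how much of the architecture can be read from them. For a graph $G$ on $n$ vertices, we write $\sigma(G)$ for the set of its distinct eigenvalues. The *spectral density* of $G$ is the probability measure that gives each eigenvalue its multiplicity divided by $n$.

Kovaleva, Maximov, Nechaev and Valba [1] studied this question for full binary trees. The tree with $k$ levels has the eigenvalues $2\sqrt2\cos(\pi i/\ell)$, where $0<i<\ell\le k+1$. Its spectral density tends to

$$
\rho_{\rm tree}=\sum_{\ell\ge2}\ \sum_{\substack{0<i<\ell\\ \gcd(i,\ell)=1}}\frac{1}{2^\ell-1}\,\delta_{2\sqrt2\cos(\pi i/\ell)} . \tag{1}
$$

This spectrum is highly degenerate, since $n$ eigenvalues take only about $\log^2n$ values. At distance $\varepsilon$ from its edge it has a Lifshitz tail $e^{-c/\sqrt\varepsilon}$. Up to scale, (1) is also the density of an exponential ensemble of linear chains [2]. The authors of [1] concluded that such statistics do not identify the topology of a molecule.

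Chains and trees have much in common, however: both fall into small pieces when a small fraction of the bonds is cut. At the opposite extreme are *expanders* [3]. These are growing families of connected graphs of bounded degree in which the second eigenvalue of the random walk stays below a constant smaller than 1. Equivalently, every set of at most half of the vertices has an edge boundary at least proportional to its size.

In this work we show that the statistics found in [1] extend all the way to expanders. The main results are as follows.

* There are explicit bipartite expanders with degrees 3 and 6, and with parallel edges, whose spectrum is that of a *single* dendrimer multiplied by $\sqrt2$, together with $\pm3\sqrt2$. Their spectral density tends to (1) dilated by $\sqrt2$, and the same limit is attained by simple graphs. Other parameters give exponential ensembles of dendrimers (Theorems 2–5).
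* In every degree $d\ge3$ there are simple $d$-regular expanders with $O(\log^2n)$ distinct eigenvalues. For infinitely many $d$, all nontrivial eigenvalues can also be kept at most $3d^{2/3}$ in modulus (Theorems 6 and 7).

The closest earlier examples are de Bruijn graphs [4] and lamplighter graphs [5, 6]. Their spectra reduce to those of chains, and the finite ones have $O(\log^2n)$ distinct eigenvalues, but they are not expanders. Lehner, Neuhauser and Woess [7] extended this reduction to lamplighters over arbitrary groups, where percolation clusters of all shapes replace the chains.

For expanders, the usual source of degeneracy is symmetry. The number of distinct eigenvalues of a Cayley graph is at most the sum of the dimensions of the irreducible representations. For Kassabov's expanders on symmetric groups [8] this gives $n^{1/2+o(1)}$. That sum is never below $\sqrt n$; see [9] for a related barrier concerning multiplicities. We know of no earlier expanders of bounded degree with polylogarithmically many distinct eigenvalues.

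Three ingredients are borrowed. The Fourier analysis of graphs defined by linear maps is the method of Margulis [10] and of Gabber and Galil [11]. Our maps act on staggered pairs of letters, and we follow the first nonzero pair of a linear form. This is the device used to describe operator spreading in random circuits [12, 13]. The reduction of a dendrimer to tridiagonal matrices is that of Rojo, Soto and Robbiano [14, 15]; see also [16]. The new point is that three fixed maps suffice to make the Fourier transform of the graph exactly a dendrimer, apart from two vertices.

## II. Graphs under consideration: dendrimers and word graphs

Fix an integer $p\ge3$ and put $s=p-1$. The *dendrimer* $\mathcal D_m$ of generation $m\ge0$ is the ball of radius $m$ in the $p$-regular tree. For $p=3$ it consists of three full binary trees with $m$ levels attached to a common centre.

As in [1], the spectral density of an ensemble is the expected multiplicity divided by the expected number of vertices. In the *exponential ensemble* with parameter $\mu$, generation $m$ has probability proportional to $e^{-\mu m}$.

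Let $F$ be a finite field with $q\ge s$ elements. The plane $F^2$ has $q+1\ge p$ lines through the origin. We can therefore choose $g_1,\dots,g_p\in GL_2(F)$ such that

$$
\text{the second rows of }g_1,\dots,g_p\text{ are pairwise non-proportional.} \tag{2}
$$

We call the indices $a=1,\dots,p$ *colours*.

A *word* is a column vector $(x_1,\dots,x_r)$ over $F$. Let $G_a$ apply $g_a$ to each of the pairs $(x_1,x_2),(x_3,x_4),\dots$. If $r$ is odd, the last letter is left unchanged. Let $S$ delete the first letter of a word. For $k\ge1$ define

$$
S_a=G_a^{-1}SG_a:\ F^{k+1}\longrightarrow F^k . \tag{3}
$$

Because a letter is deleted between them, $G_a$ and $G_a^{-1}$ act on staggered pairs. Each $S_a$ is a surjective linear map whose fibres have $q$ elements.

To be able to avoid parallel edges, we also fix a connected $p$-regular bipartite multigraph $B$, called the *base*. By König's edge-colouring theorem, $B$ is described by permutations $\beta_1,\dots,\beta_p$ of a set $V$ of some size $N$. It has an upper and a lower copy of $V$, and the upper vertex $v$ is joined to the lower vertices $\beta_av$.

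**Definition.** The *word graph* $\mathcal W_k$ has upper vertices $F^{k+1}\times V$ and lower vertices $F^k\times V$. For each colour $a$, the upper vertex $(y,v)$ is joined to the lower vertex $(S_ay,\beta_av)$.

The graph has $n=N(q+1)q^k$ vertices. Upper vertices have degree $p$, and lower vertices have degree $pq$. If $B$ is simple, for instance $B=K_{p,p}$, then so is $\mathcal W_k$. If $N=1$, then $B$ consists of $p$ parallel edges and we omit the label $v$. Parallel edges are always counted in the adjacency matrix. In all limits, $p$, $q$ and $B$ are fixed and $k\to\infty$.

The *binary case* is $q=2$, $p=3$, with

$$
g_1(u,v)=(u,v),\qquad g_2(u,v)=(v,u),\qquad g_3(u,v)=(u,u+v).
$$

## III. Results

We first recall the spectrum of a dendrimer and work out a small word graph by hand. We then find the spectra of all word graphs and derive regular expanders from them.

### A. Dendrimers

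Number the levels of $\mathcal D_m$ from the leaves (level 1) to the centre (level $m+1$). Let $n_j$ be the size of level $j$, and put $n_{m+2}=0$. The following is the decomposition of [14, 15]. We include the proof because we need it with weights.

**Theorem 1.** Let $M$ be a real symmetric matrix supported on the diagonal and the edges of $\mathcal D_m$, with entries that depend only on the levels. Then there is a tridiagonal matrix of order $m+1$, with leading principal submatrices $J_1,\dots,J_{m+1}$, such that $M$ is orthogonally equivalent to the direct sum of $n_j-n_{j+1}$ copies of each $J_j$. In particular, $M$ has at most $(m+1)(m+2)/2$ distinct eigenvalues.

*Proof.* For a vertex $v$ of level $j$ and for $i\le j$, let $\chi_{v,i}$ be the normalized indicator of the descendants of $v$ in level $i$. If $v$ is the centre, these vectors span an invariant subspace. On it $M$ acts as a tridiagonal matrix, which we call $J_{m+1}$.

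Now let $w$ have level $j+1$, and let $(c_v)$ be a unit vector with zero sum on the children of $w$. The vectors $\sum_vc_v\chi_{v,i}$, $1\le i\le j$, span an invariant subspace, since their contributions at $w$ cancel. On it $M$ acts as $J_j$. Taking an orthonormal basis of such vectors $(c_v)$ for every $w$ gives $n_j-n_{j+1}$ copies of $J_j$.

A function associated with $w$ has zero sum on each level and is constant on each level of each branch below $w$. Hence all these subspaces are mutually orthogonal. Their dimensions add up to $\sum_jj(n_j-n_{j+1})=\sum_jn_j$. ∎

For the adjacency matrix, the blocks have zero diagonal and are of two kinds.

* The *chain block* $L_j$, for $1\le j\le m$, has order $j$ and all off-diagonal entries equal to $\sqrt s$. Its eigenvalues are
$$
2\sqrt s\,\cos\frac{\pi i}{j+1},\qquad i=1,\dots,j. \tag{4}
$$
* The *radial block* $R_m$ has order $m+1$ and off-diagonal entries $\sqrt s,\dots,\sqrt s,\sqrt p$. It occurs once.

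We will also use the bound

$$
|\lambda|\le2\sqrt s\,\cos\frac{\pi}{m+4}\qquad\text{for all }\lambda\in\sigma(\mathcal D_m). \tag{5}
$$

To prove it, put $\theta=\pi/(m+4)$. Let $u$ be the positive function equal to $s^{-r/2}\sin((m+1-r)\theta)$ at distance $r$ from the centre, and let $A$ be the adjacency matrix. The function $(2\sqrt s\cos\theta-A)u$ vanishes away from the centre. At the centre it equals

$$
s^{-1/2}\big(s\sin((m+2)\theta)-\sin m\theta\big)=s^{-1/2}\big(s\sin2\theta-\sin4\theta\big)\ge0,
$$

because $s\ge2$. The Perron–Frobenius theorem now gives (5).

### B. Word graphs: a small example

Take the binary case with $N=1$ and $k=2$. The three maps are:

| $y$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $S_1y$ | 00 | 01 | 10 | 11 | 00 | 01 | 10 | 11 |
| $S_2y$ | 00 | 10 | 00 | 10 | 01 | 11 | 01 | 11 |
| $S_3y$ | 00 | 01 | 11 | 10 | 11 | 10 | 00 | 01 |

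On the lower vertices $00,01,10,11$, the square of the adjacency matrix is

$$
\begin{pmatrix}12&2&2&2\\2&8&4&4\\2&4&8&4\\2&4&4&8\end{pmatrix}.
$$

Its eigenvalues are $18,10,4,4$. The positive eigenvalues of $\mathcal W_2$ are therefore $\sqrt2$ times $3,\sqrt5,\sqrt2,\sqrt2$. The last three of these numbers are the positive eigenvalues of $\mathcal D_2$.

### C. Word graphs: theory

#### 1. Spectrum of a single word graph

**Theorem 2.** The adjacency matrix of $\mathcal W_k$ is unitarily equivalent to $\sqrt q$ times the adjacency matrix of the disjoint union of

1. one copy of the base $B$;
2. $N(q-1)$ copies of $\mathcal D_k$;
3. $N(q-1)(q-s)\,q^{k-m-1}$ copies of $\mathcal D_m$, for each $0\le m<k$.

In particular, in the binary case with $N=1$, the eigenvalues of $\mathcal W_k$ are $\pm3\sqrt2$ and those of $\mathcal D_k$ multiplied by $\sqrt2$, with the same multiplicities.

*Proof.* We pass to a Fourier basis and identify the graph that appears in that basis.

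*The dual graph.* Fix a nontrivial additive character $\psi$ of $F$. A *form* is a row vector $f$ of length $r\in\{k,k+1\}$. For $v\in V$, let $e_{f,v}$ take the value $q^{-r/2}\psi(fx)$ at the vertices $(x,v)$ with $x\in F^r$, and the value zero elsewhere. These functions form an orthonormal basis.

Let $A$ be the adjacency matrix of $\mathcal W_k$. If $f$ has length $k$, then

$$
Ae_{f,w}=\sqrt q\,\sum_{a=1}^p e_{fS_a,\ \beta_a^{-1}w}. \tag{6}
$$

The factor $\sqrt q$ is the ratio of the two normalizations. Since $A$ is self-adjoint and exchanges the two sides, (6) determines it completely.

In the new basis, $A/\sqrt q$ is therefore the adjacency matrix of a bipartite multigraph $\mathcal W_k^*$. Its vertices are the pairs $(f,v)$. Its edges of colour $a$ join the lower vertex $(f,\beta_av)$ to the upper vertex $(fS_a,v)$.

The map $f\mapsto fS_a$ is injective, because $S_a$ is surjective. Hence each vertex meets at most one edge of each colour. Moreover, the vertices with $f=0$ form a separate copy of $B$. From now on all forms are nonzero.

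*Heights.* Split a form $f$ of length $r$ into pairs, as for words. Let $b(f)$ be the number of zero pairs at its beginning, and define its *height*

$$
h(f)=r-1-2b(f)\in\{0,\dots,k\}.
$$

Let $z_a(f)$ be the number of zero letters at the beginning of $fG_a^{-1}$. The matrix $G_a^{-1}$ acts invertibly on each pair, so

$$
z_a(f)\in\{2b(f),\,2b(f)+1\}. \tag{7}
$$

Call the colour $a$ *descending* at $f$ if $z_a(f)$ is odd.

If $h(f)=0$, only the unpaired last letter of $f$ is nonzero, and no colour is descending. Otherwise $f$ has a first nonzero pair $u$. Then $a$ is descending exactly when $ug_a^{-1}$ begins with zero, that is, when $u$ is a multiple of the second row of $g_a$. By (2), **at most one colour is descending at any form.**

*Edges.* Let $f$ have length $k$ and put $f'=fS_a$. By (3),

$$
f'G_a^{-1}=fG_a^{-1}S=(0,\ fG_a^{-1}),\qquad\text{so}\qquad z_a(f')=z_a(f)+1. \tag{8}
$$

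By (7) there are two cases.

* If $z_a(f)$ is even, then $b(f')=b(f)$ and $h(f')=h(f)+1$. The colour $a$ is descending at $f'$ and not at $f$.
* If $z_a(f)$ is odd, then $b(f')=b(f)+1$ and $h(f')=h(f)-1$. The colour $a$ is descending at $f$ and not at $f'$.

Thus every edge joins consecutive heights, and its colour is descending exactly at the end of greater height.

A form of length $k$ has height less than $k$ and meets all $p$ colours. By (8), a form $f'$ of length $k+1$ meets colour $a$ if and only if $z_a(f')\ge1$. If $h(f')<k$, then $b(f')\ge1$, and this holds for all $a$. If $h(f')=k$, it holds exactly when $a$ is descending.

*Components.* Each vertex has at most one edge leading to a smaller height. So there are no cycles and no parallel edges, since a vertex of greatest height on a cycle would have two such edges. Following descending edges, all vertices of a component arrive at the same *root*, a vertex without a descending colour.

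Vertices of height less than $k$ have degree $p$. Vertices of height $k$ have no edge other than their descending edge, if there is one. Hence the component of a root of height $h$ is $\mathcal D_{k-h}$.

*Counting roots.* The height of a form determines its length, by parity. There are $q-1$ forms of height 0, and none of them has a descending colour. A form of height $h\ge1$ consists of a fixed number of zero pairs, then a nonzero pair, then $h-1$ arbitrary letters. So for $1\le h\le k$ there are

$$
(q^2-1)q^{h-1}\ \text{ forms of height }h,\ \text{ of which }\ p(q-1)q^{h-1}\ \text{ have a descending colour.} \tag{9}
$$

The difference is $(q-1)(q-s)q^{h-1}$. Multiplying by the $N$ choices of $v$ and putting $m=k-h$ gives the stated numbers. ∎

The components of $\mathcal W_k^*$ live in Fourier space and do not correspond to pieces of $\mathcal W_k$. The word graph itself has no bottlenecks.

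**Theorem 3.** For fixed $p$, $q$ and $B$:

1. The graphs $\mathcal W_k$ are expanders. If $N=1$ or $B=K_{p,p}$, every eigenvalue other than the simple eigenvalues $\pm p\sqrt q$ has modulus less than
$$
\lambda_*=2\sqrt{qs}.
$$
2. With $\varphi$ denoting Euler's function,
$$
\sum_{\ell=2}^{k+1}\varphi(\ell)\le|\sigma(\mathcal W_k)|\le(k+1)^2+|\sigma(B)|.
$$
In particular, $|\sigma(\mathcal W_k)|$ has order $\log^2n$.

*Proof.* Since $B$ is connected, $p$ and $-p$ are simple eigenvalues of $B$. Its other eigenvalues lie strictly between them. There are none if $N=1$, and they are zero if $B=K_{p,p}$. By (5), the eigenvalues of all dendrimers have modulus less than $2\sqrt s$, and $2\sqrt s<p$.

The random walk matrix of $\mathcal W_k$ is similar to $A/(p\sqrt q)$. By Theorem 2, its eigenvalue 1 is simple, so $\mathcal W_k$ is connected. Its second eigenvalue is bounded away from 1 uniformly in $k$. This proves the first statement.

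The dendrimers in Theorem 2 involve only the blocks $L_1,\dots,L_k$ and $R_0,\dots,R_k$. Their orders add up to $(k+1)^2$, which gives the upper bound. All of $L_1,\dots,L_k$ occur in $\mathcal D_k$. Counting reduced fractions in (4) gives the lower bound. ∎

#### 2. Spectral density of large word graphs

Put

$$
\kappa=\frac{(q-1)(sq-1)}{q+1},\qquad \kappa'=\frac{(q-1)(q-s)}{q+1}.
$$

**Theorem 4.** The spectral density of $\mathcal W_k$ converges in total variation to

$$
\rho=\sum_{\ell\ge2}\ \sum_{\substack{0<i<\ell\\ \gcd(i,\ell)=1}}\frac{\kappa}{q^\ell-1}\,\delta_{\lambda_*\cos(\pi i/\ell)}
\ +\ \sum_{m\ge0}\frac{\kappa'}{q^{m+1}}\sum_{\lambda\in\sigma(R_m)}\delta_{\sqrt q\,\lambda}. \tag{10}
$$

Moreover:

1. In the binary case, $\rho$ is the density (1) of the full binary tree, dilated by $\sqrt2$.
2. If $q>s$, then $\rho$ is the density of the exponential ensemble of dendrimers with $\mu=\ln q$, dilated by $\sqrt q$.

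*Proof.* We count the blocks in the forest of Theorem 2. The radial block $R_m$ occurs once in each copy of $\mathcal D_m$. For $m<k$, the number of these copies divided by $n$ is exactly $\kappa'q^{-m-1}$. The eigenvalues of $R_m$ are simple, since it is tridiagonal with nonzero off-diagonal entries.

In every component, level $j$ has height $k+1-j$. By Theorem 1, the number of chain blocks $L_j$ equals the number of non-root vertices of height $k+1-j$, minus the number of vertices of height $k-j$. For $1\le j<k$, formula (9) gives

$$
N\big[p(q-1)q^{k-j}-(q^2-1)q^{k-j-1}\big]=n\,\kappa\,q^{-j-1}. \tag{11}
$$

The remaining blocks $L_k$ and $R_k$, together with $B$, carry only $O(k)$ eigenvalues. So the densities converge in total variation. In the limit, each eigenvalue of $\sqrt q\,L_j$ has weight $\kappa q^{-j-1}$, and each eigenvalue of $\sqrt q\,R_m$ has weight $\kappa'q^{-m-1}$.

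A reduced fraction $i/\ell$ occurs in (4) exactly when $\ell$ divides $j+1$. Its total weight from chain blocks is $\kappa\sum_{t\ge1}q^{-t\ell}=\kappa/(q^\ell-1)$. This proves (10).

In the binary case $\kappa=1$, $\kappa'=0$ and $\lambda_*=4$, which gives statement 1. If $q>s$, the copies of $\mathcal D_k$ and the base have $O(s^k)=o(n)$ vertices. The numbers of copies of the other generations are proportional to $q^{-m}$. This gives statement 2. ∎

The factor $1/(q^\ell-1)=1/(e^{\mu\ell}-1)$ in (10) is the law of peak heights found in [1] for exponential ensembles. The edge singularity is reproduced as well.

**Theorem 5.** As $\varepsilon\downarrow0$,

$$
\ln\rho\big([\lambda_*-\varepsilon,\lambda_*]\big)=-(1+o(1))\,\frac{\pi(qs)^{1/4}\ln q}{\sqrt\varepsilon}.
$$

*Proof.* Define $t>2$ by $\lambda_*-\varepsilon=\lambda_*\cos(\pi/t)$. Then $t\sim\pi(qs)^{1/4}/\sqrt\varepsilon$.

By (4), the block $L_j$ contributes to the interval if and only if $j+1\ge t$. By (5), the block $R_m$ can contribute only if $m+4\ge t$. The weights found in the previous proof therefore give

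$$
\kappa\,q^{-t-1}\le\rho\big([\lambda_*-\varepsilon,\lambda_*]\big)\le C\,t\,q^{-t},
$$

where $C$ depends only on $p$ and $q$. Taking logarithms completes the proof. ∎

The tail ends at $\lambda_*$, strictly below the top eigenvalue $p\sqrt q$. This is how a Lifshitz singularity coexists with a spectral gap.

### D. Regular expanders

#### 1. Cubic graphs

Take the binary case with $N=1$. A lower vertex of $\mathcal W_k$ has two edges of each colour, and we merge each such pair at a new vertex.

Precisely, the graph $\mathcal C_k$ has as vertices all binary words of lengths $k$ and $k+1$, together with the *connectors* $(x,a)\in F^k\times\{1,2,3\}$. The connector $(x,a)$ is joined to $x$ and to the two words $y$ with $S_ay=x$. Every word meets one connector of each colour. So $\mathcal C_k$ is a simple bipartite cubic graph with $n=6\cdot2^k$ vertices.

**Theorem 6.** For every $k\ge1$:

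1. The graph $\mathcal C_k$ is connected, and its eigenvalues other than $\pm3$ satisfy
$$
|\lambda|\le\sqrt{\frac{9+\sqrt{73}}2}<2.962 .
$$
2. $|\sigma(\mathcal C_k)|\le(k+1)(k+2)+3\le(\log_2n)^2$.
3. For every $d\ge4$ there is a simple connected $d$-regular graph on $n'=6(d-2)2^k$ vertices, with second eigenvalue below $d-0.038$ and at most $2(\log_2n')^2$ distinct eigenvalues.

*Proof.* Let $K$ be the square biadjacency matrix, with rows indexed by words and columns by connectors. The eigenvalues of $\mathcal C_k$ are the square roots, with both signs, of the eigenvalues of $KK^{\mathsf T}$.

Use the Fourier basis $e_f$ on words. On connectors of colour $a$, use the basis $\tilde e_{f,a}(x,a)=2^{-k/2}\psi(fx)$. As in (6),

$$
K\tilde e_{f,a}=e_f+\sqrt2\,e_{fS_a}.
$$

The pairs $(f,a)$ index the edges of $\mathcal W_k^*$. In these bases, $K$ is thus the incidence matrix of $\mathcal W_k^*$, with weight 1 at lower ends and $\sqrt2$ at upper ends. Consequently $KK^{\mathsf T}$ is equivalent to

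$$
M=\Lambda+\sqrt2\,A(\mathcal W_k^*).
$$

Here $\Lambda$ is diagonal. It equals the degree at each lower vertex of $\mathcal W_k^*$ and twice the degree at each upper vertex.

By the proof of Theorem 2, $\mathcal W_k^*$ consists of a triple edge and one copy of $\mathcal D_k$. On the triple edge,

$$
M=\begin{pmatrix}3&3\sqrt2\\3\sqrt2&6\end{pmatrix},
$$

with eigenvalues 9 and 0.

On $\mathcal D_k$, upper and lower vertices occupy alternate levels. The entries of $M$ therefore depend only on the levels. By Theorem 1, this part of $M$ has at most $(k+1)(k+2)/2$ distinct eigenvalues. Since $\log_2n>k+2$, statement 2 follows.

Next take a unit vector $u$ on $\mathcal D_k$ whose lower and upper parts have norms $\xi$ and $\eta$. By (5), the biadjacency matrix of $\mathcal D_k$ has norm less than $2\sqrt2$. Hence

$$
\langle u,Mu\rangle\le3\xi^2+6\eta^2+8\xi\eta\le\frac{9+\sqrt{73}}2 .
$$

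The last number is the top eigenvalue of $\left(\begin{smallmatrix}3&4\\4&6\end{smallmatrix}\right)$. In particular, 3 is a simple eigenvalue of $\mathcal C_k$, so the graph is connected. This proves statement 1.

For statement 3, take the Cartesian product of $\mathcal C_k$ with the complete graph $K_{d-2}$. Its eigenvalues are $\lambda+d-3$ and $\lambda-1$, where $\lambda$ runs over the eigenvalues of $\mathcal C_k$. ∎

#### 2. Graphs with a large spectral gap

Over larger fields, the nontrivial eigenvalues can be made arbitrarily small compared with the degree.

**Theorem 7.** Let $q$ be a prime power and put $d=q^2(q+1)$. For every $k\ge1$ there is a simple connected $d$-regular graph on $n=(q^2+q+1)q^k$ vertices such that:

1. all its eigenvalues other than $d$ have modulus at most $3d^{2/3}$;
2. it has at most $(\log_qn)^2$ distinct eigenvalues.

*Proof.* Take $p=q+1$. Let $B$ be the incidence graph of the projective plane over $F$. It is simple, has no 4-cycles, and has the eigenvalues $\pm(q+1)$ and $\pm\sqrt q$. Define a graph $H$ on the lower vertices of $\mathcal W_k$ by joining two distinct vertices when they have a common neighbour.

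We check that this common neighbour is unique. Suppose that $(y,v)$ is joined to $(x,w)$ and $(x',w')$ by colours $a\ne a'$. Since $B$ is simple and has no 4-cycles, $w$ and $w'$ are distinct and determine $v$, $a$ and $a'$. The kernel of $S_a$ consists of the words that are supported on the first pair and annihilated by the second row of $g_a$. By (2), $\ker S_a\cap\ker S_{a'}=0$. So $x$ and $x'$ determine $y$.

It follows that $H$ is regular of degree $pq(p-1)=d$. Its adjacency matrix is the restriction of $A^2-pqI$ to the lower vertices, where $A$ is the adjacency matrix of $\mathcal W_k$. By Theorem 2 and (5), the eigenvalue $p^2q-pq=d$ is simple. All other eigenvalues lie in

$$
[-pq,\ 4q^2-pq]=[-q^2-q,\ 3q^2-q].
$$

Their modulus is at most $3q^2\le3d^{2/3}$.

Since $q=s$, only generation $k$ occurs in Theorem 2. The base contributes two further values. Therefore

$$
|\sigma(H)|\le\tfrac12(k+1)(k+2)+2\le(k+2)^2\le(\log_qn)^2.\qquad∎
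$$

### E. Two restrictions

Two standard arguments limit any further improvement.

First, the dilation in Theorem 4 cannot be dropped. Suppose that connected graphs of maximum degree $\Delta$ have spectral densities tending to $\rho_{\rm tree}$ itself. The second moment of the density is the mean degree, which then tends to 2. So only $o(n)$ edges lie outside a spanning tree. The largest branch at a centroid of this tree has between $(n-1)/\Delta$ and $n/2$ vertices, and only $o(n)$ edges leave it. Such graphs are not expanders.

Second, a connected graph $G$ of diameter $r$ has at least $r+1$ distinct eigenvalues, because $I,A,\dots,A^r$ are linearly independent. If its maximum degree is $\Delta\ge2$, then $n\le\Delta^{r+1}$, and hence

$$
|\sigma(G)|\ge\log_\Delta n .
$$

## IV. Conclusion

We have constructed expanders whose Fourier transform is a forest of dendrimers together with one fixed graph. The main consequences are these.

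* Up to scale, one spectral density belongs to an exponential ensemble of chains, to the full binary tree, and to a family of expanders. Its peaks and its Lifshitz tail therefore do not show whether a network can be taken apart by cutting few bonds.
* For functionality $p$ and every prime power $q\ge p$, the exponential ensemble of dendrimers with $\mu=\ln q$ has, up to scale, the limiting spectral density of a single family of expanders.
* The cubic graphs $\mathcal C_k$ have at most $(\log_2n)^2$ distinct Laplacian eigenvalues, and all nonzero ones exceed $0.038$. Their relaxation spectrum is thus highly degenerate, while their longest relaxation time stays bounded.

The smallest possible number of distinct eigenvalues of an expander lies between order $\log n$ and order $\log^2n$. We have not determined it more precisely. We also do not know whether Ramanujan graphs or vertex-transitive expanders of fixed degree can have polylogarithmically many distinct eigenvalues.

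## References

[1] V. Kovaleva, Yu. Maximov, S. Nechaev and O. Valba, Peculiar spectral statistics of ensembles of trees and star-like graphs, arXiv:1612.01002 (2016).

[2] V. Avetisov, P. Krapivsky and S. Nechaev, Native ultrametricity of sparse random ensembles, J. Phys. A **49**, 035101 (2016).

[3] S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. **43**, 439 (2006).

[4] C. Delorme and J.-P. Tillich, The spectrum of de Bruijn and Kautz graphs, European J. Combin. **19**, 307 (1998).

[5] R. Grigorchuk and A. Żuk, The lamplighter group as a group generated by a 2-state automaton, and its spectrum, Geom. Dedicata **87**, 209 (2001).

[6] W. Dicks and T. Schick, The spectral measure of certain elements of the complex group ring of a wreath product, Geom. Dedicata **93**, 121 (2002).

[7] F. Lehner, M. Neuhauser and W. Woess, On the spectrum of lamplighter groups and percolation clusters, Math. Ann. **342**, 69 (2008).

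[8] M. Kassabov, Symmetric groups and expander graphs, Invent. Math. **170**, 327 (2007).

[9] M. Haiman, C. Schildkraut, S. Zhang and Y. Zhao, Graphs with high second eigenvalue multiplicity, arXiv:2109.13131 (2021).

[10] G. A. Margulis, Explicit constructions of concentrators, Problemy Peredachi Informatsii **9**(4), 71 (1973).

[11] O. Gabber and Z. Galil, Explicit constructions of linear-sized superconcentrators, J. Comput. System Sci. **22**, 407 (1981).

[12] A. Nahum, S. Vijay and J. Haah, Operator spreading in random unitary circuits, Phys. Rev. X **8**, 021014 (2018).

[13] C. von Keyserlingk, T. Rakovszky, F. Pollmann and S. Sondhi, Operator hydrodynamics, OTOCs, and entanglement growth in systems without conservation laws, Phys. Rev. X **8**, 021013 (2018).

[14] O. Rojo and R. Soto, The spectra of the adjacency matrix and Laplacian matrix for some balanced trees, Linear Algebra Appl. **403**, 97 (2005).

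[15] O. Rojo and M. Robbiano, An explicit formula for eigenvalues of Bethe trees and upper bounds on the largest eigenvalue of any tree, Linear Algebra Appl. **427**, 138 (2007).

[16] I. Damnjanović, S. Filipovski and D. Stevanović, Spectral properties of balanced trees and dendrimers, arXiv:2210.08337 (2022).
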